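# The Limits of Monotone Nonlinear Diffusion on Thin Rectangular Density Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Green, Balakrishnan and Tibshirani showed that personalized PageRank (PPR), with one particular tuning, can fail to separate two $\sigma\times\rho$ rectangles divided by a valley of relative density $\epsilon$. They suggested that many other algorithms share this failure. We determine how far it extends, when the graph radius is a fixed fraction of $\sigma$ and the sample is large enough to populate the valley. We treat all equilibrium diffusions that conserve mass and are monotone in the scores, including PPR, flow diffusion and $p$-norm cuts. If $\epsilon^2\rho/\sigma\gg k$, no sweep cut of any such diffusion from $k$ seeds is appreciably closer to the cluster than the empty set is, even if the rule and the seeds depend on the data. For diffusions of a fixed order $p$, the same holds once $\epsilon^{2/p}\rho/\sigma\gg k$. Both thresholds are attained, up to constants, by flow diffusion with evenly spread seeds and source mass tuned to the cluster volume. The second eigenvector of the $p$-Laplacian passes from small to constant error at the same threshold, with $k=1$.

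## 1 Lower bound.

We work with the hard case of Green, Balakrishnan and Tibshirani [1, 2]. For $0<\sigma<\rho$, let

$$\mathcal C^{(0)}=\left[-\tfrac\sigma2,\tfrac\sigma2\right]\times\left[-\tfrac\rho2,\tfrac\rho2\right],\qquad \mathcal C^{(1)}=\mathcal C^{(0)}-(\sigma,0),\qquad \mathcal C^{(2)}=\mathcal C^{(0)}+(\sigma,0).$$

For $0<\epsilon\le1/2$, let $X$ consist of $n$ independent draws from the density

$$f=\frac{\mathbf 1_{\mathcal C^{(1)}}+\mathbf 1_{\mathcal C^{(2)}}+\epsilon\mathbf 1_{\mathcal C^{(0)}}}{(2+\epsilon)\rho\sigma}.$$

Our $\epsilon$ is the ratio of the two density values, and differs from theirs by a bounded factor. Write $X_m=X\cap\mathcal C^{(m)}$. Join two sample points when their distance is at most $r$, and let $\operatorname{vol}$ denote the sum of degrees. The error of an estimate $S$ of the cluster $X_1$ is

$$\operatorname{err}(S)=\frac{\operatorname{vol}(S\,\triangle\,X_1)}{\operatorname{vol}(X_1)},$$

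so the empty set has error $1$. A *sweep cut* of $u:X\to\mathbb R$ is a set $\{u>\beta\}$.

Throughout, $r=\sigma/b$ for a fixed integer $b\ge4$, and $N=\rho/(2r)$ is an integer. (The bounds in [1] are compared at $b=4$.) The support of $f$ splits into horizontal *slices* $R_1,\dots,R_N$ of height $2r$. The positive constants $c,C$ depend only on $b$ and may change from line to line.

Fix $\delta\in(0,1)$. All our theorems hold on one event $\mathcal E_\delta$, defined in Section 2.1, for which

$$\Pr(\mathcal E_\delta)\ge1-Cn\exp\{-c\,\delta^2\epsilon n\sigma/\rho\}.\tag{1}$$

### 1.1 Lower bound for monotone diffusions.

PPR injects mass at a seed, moves it from high scores to low scores, and absorbs more of it where the score is higher. We keep only these features.

**Definition 1.** Let $p\ge1$. A vector $u:X\to\mathbb R$ is a *monotone diffusion of order $p$* from a seed set $\Sigma$ if there are sources $\Delta_x\ge0$ supported on $\Sigma$, absorption rates $w_x\ge0$, and edge fluxes $J_{xy}=-J_{yx}$ with the following properties.

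- **(M1)** $\sum_{y\sim x}J_{xy}+\deg(x)w_x=\Delta_x$ for every $x$.
- **(M2)** If $u_x>u_y$, then $w_x\ge w_y$.
- **(M3)** If $xy$ is an edge with $u_x>u_y$, then $J_{xy}>0$. If moreover $x'y'$ is an edge with $u_x\ge u_{x'}\ge u_{y'}>u_y$, then, with $0^0=1$,
$$(u_{x'}-u_{y'})^{p-1}J_{xy}\ge(u_x-u_y)^{p-1}J_{x'y'}.$$

Order $p$ implies order $1$, and an unqualified *monotone diffusion* is one of order $1$. In that case the definition involves only the ranking of the vertices: an edge carries at least as much flux as any edge whose scores are nested inside its own. Here are some examples.

1. The degree-normalized PPR vector has order $2$ for every teleportation parameter $\alpha\in(0,1)$. Take $J_{xy}=\frac{1-\alpha}2(u_x-u_y)$, $w=\alpha u$ and $\Delta=\alpha e_v$.

2. Let $\psi:\mathbb R\to\mathbb R$ be even and convex with a unique minimum, and let $\chi:\mathbb R\to\mathbb R\cup\{\infty\}$ be proper and convex. Assume that $\psi$ is differentiable, or that $\chi$ is finite and nondecreasing. Then every minimizer of
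$$\sum_{xy\in E}\psi(u_x-u_y)+\sum_x\deg(x)\chi(u_x)-\sum_x\Delta_xu_x\tag{2}$$
is a monotone diffusion. Indeed, the optimality condition is (M1) with $J_{xy}\in\partial\psi(u_x-u_y)$ and $w_x\in\partial\chi(u_x)$, and subgradients are monotone. For differentiable $\psi$, (M1) gives $w\ge0$ at the minima of $u$, and hence everywhere. If $\psi(s)=|s|^p/p$, the order is $p$. This example includes the flow diffusions of Fountoulakis, Wang and Yang [3]. It also includes the power, Huber and Berhu cuts of Liu and Gleich [4], whose seed terms can be absorbed into $\Delta$.

3. No objective function is needed. Any antisymmetric rule $J_{xy}=\Psi(u_x,u_y)$ that is nondecreasing in $u_x$ and positive for $u_x>u_y$ satisfies (M3) with $p=1$.

The difficulty of recovery from $k$ seeds is measured by

$$\Gamma=\Gamma_{p,k}=\frac{\epsilon^{2/p}\rho}{k\sigma}.$$

**Theorem 1.** *On $\mathcal E_\delta$, the following holds simultaneously for all $p\ge1$ and $k\ge1$. Let $u$ be any monotone diffusion of order $p$ whose seed set meets at most $k$ slices, and let $S$ be any sweep cut of $u$. If $H$ is the set of sample points in the slices that meet $S$, then*

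$$|H\setminus S|\le C\,(p/\Gamma)^{1/3}\,n.\tag{3}$$

*Consequently,*

$$\operatorname{err}(S)\ge1-\delta-C\,(p/\Gamma)^{1/3}.\tag{4}$$

Thus, when $\Gamma\gg p$, a sweep cut nearly fills the slices it touches, and so takes as much of the wrong cluster as of the right one. Since the event is fixed in advance, the rule, the seeds and the threshold may all be chosen with knowledge of the sample and of $X_1$.

At $r\asymp\sigma$, the lower bound of [1, 2] needs $\epsilon\gg(\sigma/\rho)^{1/4}$, up to a logarithm. It concerns PPR with one value of $\alpha$ and a constant fraction of the seeds, and [1] asks whether it survives other tunings. The case $p=2$, $k=1$ of Theorem 1 shows that it does, already for $\epsilon\gg\sigma/\rho$. The main content of the theorem is that no monotone nonlinearity helps once $\epsilon^2\gg k\sigma/\rho$.

Weakly joined parallel paths are a familiar obstacle for linear methods. They appear in Guattery and Miller [5], in the tightness example for PageRank of Zhu, Lattanzi and Mirrokni [6], and in the recent lower bound for eigenvector sweeps of Gunluk and Oliveira [7]. Those arguments analyze a specific linear operator. The argument of [1] instead passes through a Cheeger-type guarantee, which loses a square root. Our proof uses neither linearity nor a bound on the normalized cut of the output.

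### 1.2 Comparison with upper bound.

For $p>1$, *flow diffusion* [3] minimizes

$$\frac1p\sum_{xy\in E}|u_x-u_y|^p+\sum_x\big(\deg(x)-\Delta_x\big)u_x\quad\text{over }u\ge0.\tag{5}$$

This is a monotone diffusion of order $p$. (Our $p$ is called $q$ in [3].)

**Theorem 2.** *Let $p>1$ and $1\le k\le N$, and suppose $(b\Gamma)^{1/6}\le\gamma\le1/4$. Divide the slices into $k$ nonempty runs $I_1,\dots,I_k$ of at most $\lceil N/k\rceil$ consecutive slices. Choose any seeds $v_i\in X_1\cap I_i$, and set $\Delta_{v_i}=(1+\gamma)\operatorname{vol}(X_1\cap I_i)$. On $\mathcal E_\delta$, a minimizer of (5) exists, and every minimizer satisfies*

$$\operatorname{err}(\{u>0\})\le C\gamma .$$

For $k=1$, every vertex of $X_1$ is a valid seed. The conductance guarantee of [3] degrades with the fraction of the cluster covered by the seeds, so it gives nothing for a single seed as $n\to\infty$. Yang and Fountoulakis [8] prove single-seed recovery for $p=2$ in a planted model with node attributes.

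The constant in Theorem 2 does not depend on $p$. We may therefore take $p=1+1/\log(1/\epsilon)$, for which $\epsilon^{2/p}\le e^2\epsilon^2$. Combining this with Theorem 1 at $p=1$, and letting $\delta\to0$ slowly, gives the threshold for the whole class.

**Corollary 1.** *Consider a sequence of problems with $b$ fixed, $1\le k\le N$ and $\epsilon n\sigma/(\rho\log n)\to\infty$. Let $\operatorname{err}^*$ be the least error among all sweep cuts of all monotone diffusions from at most $k$ seeds. Then, in probability,*

$$\operatorname{err}^*\to0\ \text{ if }\ \frac{\epsilon^2\rho}{k\sigma}\to0,\qquad\qquad\operatorname{err}^*\to1\ \text{ if }\ \frac{\epsilon^2\rho}{k\sigma}\to\infty.$$

The authors of [1] also predict failure for the global methods of Shi and Malik [9] and Bühler and Hein [10]. These fall outside Definition 1, but a more routine energy argument gives the same threshold.

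**Theorem 3.** *Let $p\ge1$ and $\Gamma=\Gamma_{p,1}$. Let $u$ be a nonconstant minimizer of*

$$\frac{\sum_{xy\in E}|u_x-u_y|^p}{\min_{a}\sum_x\deg(x)|u_x-a|^p}.$$

*On $\mathcal E_\delta$:*

*(a) if $\Gamma\ge C$, every sweep cut of $u$ has error at least $c$;*

*(b) some sweep cut of $u$ or of $-u$ has error at most $C\Gamma^{1/2}$.*

At $p=1$, the indicator of a minimum normalized cut is such a minimizer. The scale $\epsilon^2\asymp\sigma/\rho$ for that cut was identified in [1]. Corollary 1 shows that on this example a single-seed monotone diffusion can reach this scale and cannot pass it.

### 1.3 Sample complexity and scope.

- By (1), it suffices that $n\ge C\delta^{-2}\epsilon^{-1}(\rho/\sigma)\log n$. For fixed $\delta$, this asks only for logarithmic degrees in the valley.

- The constants depend on $\sigma/r$. We make no sharpness claim as $r/\sigma\to0$.

- Definition 1 describes equilibria. It does not cover finite-time evolutions such as the heat kernel or truncated random walks. Also, Theorem 2 concerns flow diffusion, and is not an improved upper bound for PPR itself.

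- As in [1], the obstruction is algorithmic. A rule that first estimates the density and then blocks the valley edges violates (M3), and is not subject to Theorem 1.

## 2 Proof of Lower Bound.

The proof has four steps.

1. We record the coarse structure of the neighborhood graph.
2. We represent the flux by trajectories along which $u$ never increases.
3. We show that a level set reaching far from the seeds must contain many edges of large flux.
4. We show that, if a sweep cut fills many slices only partly, one of those edges is nested inside a great many others. By (M3), these carry more mass out of a level set than the rest of the graph can absorb.

### 2.1 Slices and cells.

Divide each slice into $K=54b$ squares of side $r/3$, called *cells*. We identify slices and cells with the sample points they contain. Cells and vertices in $\mathcal C^{(0)}$ are *sparse*, and the others are *dense*. Let

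$$D=\frac{nr^2}{9(2+\epsilon)\rho\sigma}$$

be the expected size of a dense cell. The event $\mathcal E_\delta$ consists of two conditions.

- **(E1)** $\epsilon D\ge4$, each dense cell has between $D/2$ and $2D$ points, and each sparse cell has between $\epsilon D/2$ and $2\epsilon D$ points.
- **(E2)** $|\operatorname{vol}(X_1\cap R_j)-\operatorname{vol}(X_2\cap R_j)|\le\delta D^2$ for every $j$.

Two cells sharing a side form a clique, since $\sqrt5\,r/3<r$. On $\mathcal E_\delta$ the graph is therefore connected. A vertex in a cell $Q$ has degree between $|Q|/2$ and $CD$, and has at most $C\epsilon D$ sparse neighbors. Hence

$$9ND^2\le\operatorname{vol}(X_1)\le\operatorname{vol}(X)\le CND^2,\qquad\operatorname{vol}(X_0)\le C\epsilon ND^2.\tag{6}$$

Edges join only equal or consecutive slices. A walk from one side of a slice to the other has a step with both ends in that slice, namely any step across its horizontal midline.

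### 2.2 Trajectories of the flow.

We use the standard random path associated with a flow; see Lyons and Peres [11, Chapter 3]. By (M1), the throughput at $x$ is

$$\Theta_x=\deg(x)w_x+\sum_yJ_{xy}^+=\Delta_x+\sum_yJ_{yx}^+.$$

Start a particle according to the measure $\Delta$. From $x$, it moves to $y$ with probability $P_{xy}=J^+_{xy}/\Theta_x$, and otherwise stops. Vertices with $\Theta_x=0$ are never visited, and we set $P_{xy}=0$ there. Let $\mu$ be the resulting measure on trajectories, of total mass $\sum_x\Delta_x$.

**Lemma 1.** *The score $u$ is nonincreasing along trajectories. The $\mu$-integral of the number of steps $x\to y$ is at most $J_{xy}^+$, with equality if $u_x>u_y$. The mass stopping at $x$ is $\deg(x)w_x$, and almost every trajectory stops.*

**Proof.** The first claim follows from (M3). Since $\Theta=\Delta+\Theta P$, the occupation measure $\Theta^0=\sum_{t\ge0}\Delta P^t$ satisfies $\Theta^0\le\Theta$. This gives the bound on steps.

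The difference $\nu=\Theta-\Theta^0\ge0$ satisfies $\nu=\nu P$. Summing this identity shows that $\nu_x=0$ wherever $w_x>0$. Pairing it with $u$ then gives $\sum_{x,y}\nu_xP_{xy}(u_x-u_y)=0$. Every term is nonnegative, so $\nu_x=0$ also wherever $x$ has a strictly lower neighbor. This proves both equalities. Finally, $\sum_x\deg(x)w_x=\sum_x\Delta_x$, so all the mass stops. □

### 2.3 Flux along a level set.

In this section, fix a level set $U=\{u\ge t\}$ with $\emptyset\ne U\ne X$. Put

$$w_*=\min_{x\in U}w_x,\qquad e_x=\sum_{y\notin U}J_{xy}\quad(x\in U),\qquad F=\sum_{x\in U}e_x .$$

Summing (M1) over $X\setminus U$ and using (M2) gives

$$0<F\le\sum_{y\notin U}\deg(y)w_y\le CND^2w_*.\tag{7}$$

Positivity comes from connectedness and (M3). In particular, $w_*>0$.

A trajectory that leaves $U$ never returns. We say that it *ends* at its last vertex in $U$. By Lemma 1, the mass ending at $x\in U$ is $e_x+\deg(x)w_x$.

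Call a cell *heavy* if at least half of its vertices lie in $U$, and *light* otherwise. Suppose $x\in U$ lies in a light cell $Q$ and $y\in U$ is a neighbor of $x$. Then (M3) gives $J_{xz}\ge J^+_{xy}$ for every $z\in Q\setminus U$. Hence

$$J_{xy}^+\le2e_x/|Q|.\tag{8}$$

Call a step $x\to y$ within $U$ *exposed* if the cell of $x$ is light, and either $x$ is dense or both $x$ and $y$ are sparse.

**Lemma 2.** *(i) If $R_j$ meets $U$ and contains no seed, the mass ending in $R_{j-1}\cup R_j\cup R_{j+1}$ is at least $c\,\epsilon^2D^2w_*$.*

*(ii) For every integer $L\ge1$, the mass of trajectories with at least $L$ exposed steps is at most $Ce^{-cL}F$.*

A single vertex of $U$ thus forces mass of order $D^2$ to end nearby, although its degree is only of order $D$. This keeps $\log n$ out of the threshold. The replacement of $\log m$ by $\log(m/d_{\min}^2)$ in [1] serves the same purpose.

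**Proof.** (i) If one of the three slices has a heavy cell, that cell absorbs at least $(\epsilon D/4)^2w_*$ within $U$. Otherwise, take $x\in U\cap R_j$. All flux into $x$ comes from vertices $z\in U$ in the three slices. Since $x$ is not a seed, (M1) and (8) give

$$\frac{\epsilon D}{4}w_*\le\deg(x)w_x\le\sum_zJ^+_{zx}\le\frac4{\epsilon D}\sum_ze_z .$$

(ii) By (8) and the neighbor counts in Section 2.1, the total flux on exposed steps out of $x$ is at most $Ae_x$, for a constant $A$. So at every vertex, an exposed step is at most $A$ times as likely as a step out of $U$.

Let $q_i$ be the mass making at least $i$ exposed steps, and $f_i$ the mass stepping out of $U$ after exactly $i$ of them. The Markov property gives $q_{i+1}\le Af_i$, while $q_{i+1}+f_i\le q_i$. Hence $q_1\le AF$ and $q_{i+1}\le\frac A{A+1}q_i$. □

**Lemma 3.** *There are constants $C_0,c_0>0$ with the following property. Let $B$ be a set of slices, each meeting $U$, and let $L$ be a positive integer with*

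$$|B|\ge C_0kL,\qquad L\ge C_0\log\frac{2N}{\epsilon^2|B|}.\tag{9}$$

*Then:*

*(a) some slice of $B$ contains a heavy cell;*

*(b) some trajectory makes at least $L$ steps $x\to y$ such that $x,y\in U$ lie in a common slice of $B$ and $J_{xy}\ge c_0Lw_*$.*

**Proof.** Choose $B'\subseteq B$ with $|B'|\ge|B|/2$ such that either every slice of $B'$ has a heavy dense cell, or none has. Call a slice of $B'$ *deep* if at least $4L+1$ slices of $B'$ lie strictly between it and each slice containing a seed. At most $k(8L+3)$ slices of $B'$ are not deep. For $C_0\ge44$, at least $|B|/4$ are deep.

Let $\mathcal T$ be the set of trajectories ending in a deep slice or a neighboring slice. Call a step *inner* if both its ends lie in $U$ and in the same slice of $B'$. Every trajectory in $\mathcal T$ crosses at least $4L$ slices of $B'$ before it ends, so it makes at least $4L$ inner steps. Call a step *slow* if its flux is less than $c_0Lw_*$.

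**Case 1: every slice of $B'$ has a heavy dense cell.** Then (a) holds, and absorption in the deep slices gives $\mu(\mathcal T)\ge c|B|D^2w_*$. At most $C|B|D^2$ edges can carry inner steps. By Lemma 1, the integral of the number of slow inner steps is at most

$$C|B|D^2\cdot c_0Lw_*\le L\,\mu(\mathcal T),$$

provided $c_0$ is small. So some trajectory in $\mathcal T$ has at most $L$ slow inner steps, which proves (b).

**Case 2: no slice of $B'$ has a heavy dense cell.** Lemma 2(i) gives $\mu(\mathcal T)\ge c|B|\epsilon^2D^2w_*$. By Lemma 2(ii) and (7), the mass with at least $L$ exposed steps is at most $Ce^{-cL}ND^2w_*$. By (9), this is at most $\mu(\mathcal T)/2$ if $C_0$ is large. Remove these trajectories from $\mathcal T$ and call the remainder $\mathcal T'$.

An inner step that is not exposed is of one of two kinds:

- It goes from a sparse vertex to a dense one. It then lands in a light dense cell, so the next step is exposed unless the trajectory ends there.
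- It joins two sparse vertices and starts in a heavy cell.

A trajectory in $\mathcal T'$ has at most $L-1$ exposed steps, and so at most $L$ steps of the first kind. It therefore has at least $2L$ steps of the second kind, which proves (a).

At most $C|B|\epsilon^2D^2$ edges can carry steps of the second kind. The integral of the number of slow ones is thus at most

$$C|B|\epsilon^2D^2\cdot c_0Lw_*\le L\,\mu(\mathcal T'),$$

provided $c_0$ is small. Some trajectory in $\mathcal T'$ has at most $L$ of them, which proves (b). □

### 2.4 Flux across a level set.

Let $S=\{u>\beta\}$ and $\eta=C_1(p/\Gamma)^{1/3}$, where $C_1$ is a large constant. No other constant in this section depends on $C_1$. We may assume $\eta<1$, since otherwise Theorem 1 is trivial. Call a slice *mixed* if it meets $S$ and has at least $\eta D$ vertices outside $S$.

**Lemma 4.** *At most $\eta N$ slices are mixed.*

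**Proof.** Suppose not. Put

$$Z=(\epsilon\eta)^{-2}\ge4,\qquad M=\left\lfloor\frac{\eta N}{K+1}\right\rfloor,\qquad L=\left\lfloor\frac M{2C_0k}\right\rfloor.$$

Since $N/k\ge\Gamma\epsilon^{-2/p}$ and $\Gamma=C_1^3p\eta^{-3}$, we have $\eta N/k\ge C_1^3pZ^{1/p}$. For large $C_1$, it follows that

$$L\ge c\,C_1^3\,pZ^{1/p}\ge c\,C_1^3\log Z.\tag{10}$$

Also $4N/(\epsilon^2M)\le CZ$. So, for large $C_1$, condition (9) holds whenever $|B|\ge M/2$.

Order the mixed slices by decreasing value of $\max_{R_j}u$. Form consecutive groups $B_0,\dots,B_K$ of $M$ slices each, and set

$$t_i=\min_{R_j\in B_i}\max_{R_j}u,\qquad U_i=\{u\ge t_i\}.$$

Then $t_0\ge\dots\ge t_K>\beta$, so $U_i\subseteq S\ne X$. Each slice of $B_i$ meets $U_i$. For $i\ge1$, we have $u\le t_{i-1}$ throughout the slices of $B_i$.

*Many edges span one of the intervals $[t_i,t_{i-1}]$.* At least $M/2$ slices of $B_0$ contain a cell that is heavy for $U_0$. Otherwise, Lemma 3(a) would fail for the remaining slices of $B_0$.

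Fix one such slice. Since it is mixed, it also contains a cell with at least $\eta D/K$ vertices outside $S$. Choose cells $Q_0,\dots,Q_K$ in the slice, starting at the heavy cell and finishing at this one, so that consecutive cells coincide or share a side. Let $i\ge1$ be the first index for which $Q_i$ is light for $U_i$, and let $i=K$ if there is none.

Then $Q_{i-1}$ has at least $\epsilon D/4$ vertices in $U_{i-1}$, and $Q_i$ has at least $\min\{\epsilon D/4,\eta D/K\}$ vertices outside $U_i$. The slice therefore contains at least $c\,\epsilon^2\eta D^2$ edges $xy$ with

$$u_x\ge t_{i-1},\qquad u_y<t_i.\tag{11}$$

The same $i$ occurs for at least $M/(2K)$ slices. Fix this $i$. In total, at least $cND^2/Z$ edges satisfy (11).

*Each of these edges carries a large flux.* Apply Lemma 3(b) to $U_i$ and $B_i$, and let $w_*$ and $F$ refer to $U_i$. We obtain $L$ steps of one trajectory, each with flux at least $c_0Lw_*$ and with scores in $[t_i,t_{i-1}]$. Since $u$ is nonincreasing along the trajectory, one of them, say $x'\to y'$, has

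$$u_{x'}-u_{y'}\le(t_{i-1}-t_i)/L.$$

Every edge $xy$ satisfying (11) has $u_x\ge u_{x'}\ge u_{y'}>u_y$ and $u_x-u_y>t_{i-1}-t_i$. So (M3) gives

$$J_{xy}\ge L^{p-1}J_{x'y'}\ge c_0L^pw_*.$$

All these edges leave $U_i$. By (7),

$$c\,ND^2Z^{-1}L^pw_*\le F\le CND^2w_*.$$

As $w_*>0$, we get $L\le CZ^{1/p}$. This contradicts (10) when $C_1$ is large. □

**Conclusion.** A mixed slice contributes at most $CD$ points to $H\setminus S$, and any other slice contributes fewer than $\eta D$. Lemma 4 gives $|H\setminus S|\le C\eta ND\le C\eta n$, which is (3).

In each slice, $H\,\triangle\,X_1$ contains either all of $X_1\cap R_j$ or all of $X_2\cap R_j$. By (E2) and (6), $\operatorname{err}(H)\ge1-\delta$. Since $\operatorname{vol}(H\setminus S)\le C\eta ND^2$, inequality (4) follows. □

## 3 Proofs of Theorems 2 and 3.

Both proofs use cell medians. Let $\varphi:X\to\mathbb R$, let $m_Q$ be a median of $\varphi$ on $Q$, and let $q\ge1$. If $Q$ and $Q'$ share a side, then

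$$|Q||Q'|\,|m_Q-m_{Q'}|^q\le4\sum_{x\in Q,\,y\in Q'}|\varphi_x-\varphi_y|^q,\qquad |Q|\sum_{x\in Q}|\varphi_x-m_Q|^q\le4\sum_{\{x,y\}\subseteq Q}|\varphi_x-\varphi_y|^q.\tag{12}$$

For the first inequality, pair the upper half of the cell having the larger median with the lower half of the other cell. For the second, pair $x$ with the half of $Q$ on the other side of $m_Q$. All pairs in these sums are edges.

Let $X^-$ be the set of points with negative first coordinate. Since $r\le\sigma/4$, every edge leaving $X^-$ joins two sparse vertices. There are at most $C\epsilon^2ND^2$ such edges.

### 3.1 Recovery by flow diffusion.

As in [3], we inject more mass than the cluster can hold. The additional work is to control the very large scores near a single seed.

**Proof (of Theorem 2).** Write $V=\operatorname{vol}(X_1)$. By (E2) and (6), $\sum_x\Delta_x=(1+\gamma)V<\operatorname{vol}(X)$. The graph is connected, so (5) is coercive on $u\ge0$ and has a minimizer.

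Let $S=\{u>0\}$. The optimality conditions give (M1) with $J_{xy}=\operatorname{sign}(u_x-u_y)|u_x-u_y|^{p-1}$ and $0\le w\le1$, and with $w=1$ on $S$. Thus $\operatorname{vol}(S)\le(1+\gamma)V$. It suffices to prove $\operatorname{vol}(X_1\setminus S)\le C\gamma V$.

Put $\ell=\lceil N/k\rceil$ and $\theta=\gamma^2$. By hypothesis, $\epsilon^{2/p}\ell\le b\Gamma\le\theta^3$. Define $T$ by $T^{p-1}=(\ell/\theta^2)^p$. Using $\epsilon\le\theta^{3p/2}$ and $\theta\le1/16$, we obtain

$$\epsilon^2T^{p-1}\le\theta,\qquad(\theta T)^{p-1}\ge1/\theta,\qquad\epsilon\,(2/\theta)^{p-1}\le\theta.\tag{13}$$

Let

$$\zeta=(1-u/T)_+,\qquad z=\frac1V\sum_{x\in X_1}\deg(x)\zeta_x.$$

Since $\zeta=1$ off $S$, it is enough to show $z\le C\gamma$.

*Step 1: on average, $\zeta$ is nearly constant on each $X_1\cap I_i$.* Multiply (M1) by $1-\zeta_x$ and sum over $x$. This gives $T^{p-1}\sum_E|\zeta_x-\zeta_y|^p\le2V$. Since $|E|\le CV$, Hölder's inequality yields

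$$\sum_E|\zeta_x-\zeta_y|\le CV\theta^2/\ell.$$

Let $I_i^+$ consist of the slices within $h=\lceil1/\theta\rceil$ slices of $I_i$. Let $m_i$ be the largest median of $u$ among the cells of $X_1\cap I_i^+$, and put $z_i=(1-m_i/T)_+$.

Apply (12) to $\zeta$ with $q=1$, along paths of dense cells. The median of $\zeta$ on any cell of $X_1\cap I_i$ then differs from $z_i$ by at most $CD^{-2}$ times the sum of $|\zeta_x-\zeta_y|$ over the edges in $I_i^+$. The runs $I_i$ for which $I_i^+$ contains a given edge have total length at most $C(\ell+h)$. Therefore

$$\sum_i\sum_{x\in X_1\cap I_i}\deg(x)|\zeta_x-z_i|\le C(\ell+h)\sum_E|\zeta_x-\zeta_y|\le C\theta V,$$

and so

$$\sum_i\Delta_{v_i}z_i\ge\{(1+\gamma)z-C\theta\}V.\tag{14}$$

*Step 2: with probability at least $1-C\theta$, a particle from $v_i$ reaches $\{\zeta\ge z_i-\theta\}$ before leaving $X_1$.* If $m_i\ge T$, then $z_i=0$ and there is nothing to prove. So assume $m_i<T$, and call a vertex of $X_1$ *high* if its score exceeds $m_i+\theta T$.

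Consider a high vertex $x\in I_i^+$, and put $g=(u_x-m_i)^{p-1}$. Note that $u_x\le(2/\theta)(u_x-m_i)$. Using (13), the throughput at $x$ splits as follows.

- The flux to vertices of $X_1$ that are not high is at least $Dg/4$, because of the lower half of the cell of $x$.
- The flux to high vertices is at most $CDg$.
- The absorption is at most $CD\le C\theta Dg$.
- The flux out of $X_1$ is at most $C\epsilon Du_x^{p-1}\le C\theta Dg$.

A step of the first type thus has probability at least $c$. Stopping or leaving $X_1$ is at most $C\theta$ times as likely as such a step. During its first $h$ steps the particle stays in $I_i^+$. So the probability that it fails to reach a vertex that is not high, while still in $X_1$, is at most $C\theta+e^{-ch}\le C\theta$.

*Step 3: balance of mass.* For each trajectory, let $Y$ be the value of $\zeta$ at the vertex from which it first leaves $X^-$, or at its final vertex if it never leaves. Since $\zeta$ is nondecreasing along trajectories, Step 2 and (14) give

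$$\int Y\,d\mu\ge\{(1+\gamma)z-C\theta\}V.$$

By Lemma 1, trajectories that stop in $X^-$ contribute at most $zV+\operatorname{vol}(X_0)\le(z+C\theta)V$ to this integral. A trajectory leaving $X^-$ along $x\to y$ contributes only if $u_x<T$, and then $J_{xy}\le T^{p-1}$. Such trajectories contribute at most $C\epsilon^2ND^2T^{p-1}\le C\theta V$.

Comparing the two bounds gives $\gamma z\le C\theta$, that is, $z\le C\gamma$. □

### 3.2 Eigenvectors of the $p$-Laplacian.

**Proof (of Theorem 3).** Write $\|\varphi\|^p=(ND^2)^{-1}\sum_x\deg(x)|\varphi_x|^p$, and scale $u$ so that $\min_a\|u-a\|=1$. Define $g_j\ge0$ and $G\ge0$ by

$$g_j^p=D^{-2}\sum_{xy\text{ meeting }R_j}|u_x-u_y|^p,\qquad G^p=\frac1N\sum_jg_j^p.$$

Compare the quotient of $u$ with those of two test functions, the second coordinate and $\mathbf 1_{X^-}$. This gives

$$G\le C\min\{1/N,\ \epsilon^{2/p}\}.$$

Let $a_j$ and $a_j'$ be medians of $u$ on one cell of $X_1\cap R_j$ and one cell of $X_2\cap R_j$. Let $\bar u$ equal $a_j$ on $(X_0\cup X_1)\cap R_j$, and $a_j'$ on $X_2\cap R_j$. Applying (12) along paths of boundedly many cells gives

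$$|a_j-a_{j+1}|+|a'_j-a'_{j+1}|\le C(g_j+g_{j+1}),\qquad|a_j-a_j'|\le C\epsilon^{-2/p}g_j,\qquad\|u-\bar u\|\le C\epsilon^{-1/p}G.\tag{15}$$

The last bound uses that the sparse cells of $R_j$ have total volume at most $C\epsilon D^2$, and that their medians are within $C\epsilon^{-2/p}g_j$ of $a_j$.

(a) Suppose $\{u>\beta\}$ has error at most a small constant $\eta$. Then $a_j>\beta\ge a_j'$ for all but $C\eta N$ slices. By Markov's inequality, $g_j\le C/(\eta N)$ for all but $\eta N$ slices. So, outside a set of $C\eta N$ exceptional slices, both $a_j$ and $a'_j$ are within $C/(\eta\Gamma)$ of $\beta$.

Every slice is within $C\eta N$ slices of one that is not exceptional. Hence, for all $j$,

$$|a_j-\beta|+|a_j'-\beta|\le\frac C{\eta\Gamma}+C\sum_{|i-j|\le C\eta N}g_i.$$

Minkowski's inequality, (15) and $1/N\le1/\Gamma$ now give

$$1\le\|u-\beta\|\le C\Big(\eta+\frac1{\eta\Gamma}\Big).$$

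This is impossible if $\eta$ is small enough and $\Gamma$ is large enough.

(b) We may assume that $\Gamma$ is small, since the empty sweep cut has error $1$. Let $u^*$ equal $a_1$ on $X_0\cup X_1$, and $a_1'$ on $X_2$. By (15),

$$\|u-u^*\|\le C(\epsilon^{1/p}+N\epsilon^{2/p})\le C\Gamma^{1/2}.$$

Since $\|u-a_1\|\ge1$, we must have $|a_1-a_1'|\ge c$. Replacing $u$ by $-u$ if necessary, assume $a_1>a_1'$. By Markov's inequality and (6), the sweep cut at $(a_1+a_1')/2$ has error at most $C\Gamma^{1/2}+C\epsilon\le C\Gamma^{1/2}$. □

## 4 Concentration Inequalities.

**Lemma 5.** *The event $\mathcal E_\delta$ satisfies (1).*

**Proof.** We have $D\asymp n\sigma/\rho$. If $\epsilon D<4$, then (1) is vacuous for a suitable $C$. Otherwise there are at most $Cn$ cells, and Chernoff's bound gives (E1) except with probability $Cne^{-c\epsilon D}$.

For (E2), let $\bar d(x)=(n-1)\int_{B(x,r)}f\le CD$. Conditionally on a sample point $x$, its degree is binomial with mean $\bar d(x)$. Fix a small constant $c'$. By Bernstein's inequality and a union bound, all degrees are within $c'\delta D$ of these means, except with probability $2ne^{-c\delta^2D}$.

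Next, for $m=1,2$, the quantity $\sum_{x\in X_m\cap R_j}\bar d(x)$ is a sum of $n$ independent variables in $[0,CD]$, with total mean at most $CD^2$. It is therefore within $c'\delta D^2$ of its mean, except with probability $2e^{-c\delta^2D}$. By reflection symmetry, the means for $m=1$ and $m=2$ agree.

Under (E1), each slice has at most $CD$ points. Taking $c'$ small and a union bound over $j$ gives (E2). □
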